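\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\def\cF{\mathcal{F}}
\def\poly{\mathrm{poly}}
\def\algo{\texttt{CLIMB}}

\title{\bf Matroid Bandit Optimization with Substitutes:\\
Unimodality Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits under a matroid constraint when the mean reward is an unknown gross substitutes function, and we determine which matroids can be learned fast.
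Every matroid has a unique smallest graph on its bases on which all such rewards are unimodal. Let $\gamma$ be its maximum degree.
Up to factors polynomial in the number $n$ of elements and in $\log T$, the minimax regret on \emph{every} matroid lies between $\min\{\gamma^{1/14}\sqrt T,\,T^{2/3}\}$ and $\min\{\gamma^{1/2}\sqrt T,\,T^{2/3}\}$.
Hence, on any class of matroids, either a unimodal algorithm has regret $\poly(n)\sqrt T\log T$, or no algorithm has regret $\poly(n)T^{\alpha}$ with $\alpha<2/3$.
The main step is a counting theorem for uniquely restricted matchings. It shows that a large degree always forces a large face of the base polytope in which an optimum can be hidden.
\end{abstract}

\section{Introduction}

In a matroid bandit, a learner repeatedly plays an independent set of a matroid of rank $D$ on $n$ elements and receives a noisy reward. The classical model takes the mean reward to be linear \cite{kveton,talebi}. Delage and Gaudel \cite{dg} observed that this problem is \emph{unimodal}: each suboptimal basis has a better one in a small neighborhood. Their algorithm \texttt{MAUB} therefore explores only around a leader, which rarely changes. They close by asking how far the unimodal approach extends, in particular to the non-asymptotic regime, where their bounds involve the number of bases.

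Linear rewards cannot show whether unimodality is essential, because they have only $n$ parameters and can be learned without it. We therefore turn to \emph{gross substitutes} rewards \cite{kelso}. These model diminishing returns, such as redundancy among recommended items, and they can take exponentially many bits to describe. The class is itself defined by unimodality. A monotone set function belongs to it exactly when, whatever item prices are subtracted from it, every suboptimal set can be improved by adding, removing or swapping one element \cite{gul}.

A matroid constraint can destroy this property, and larger neighborhoods are then needed. We identify the smallest neighborhoods that work. We then prove that their size governs the regret of all algorithms, local or not.

\paragraph{Contributions}
\begin{enumerate}
\item Every matroid has a unique smallest graph on its bases that is unimodal for all gross substitutes rewards. We describe it explicitly (Theorem~\ref{th:unimodal}) and write $\gamma$ for its maximum degree.
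\item The base polytope of every matroid has a face that is a product of simplices and has at least $(\gamma+1)^{1/7}$ vertices (Theorem~\ref{th:count}). An optimum can be hidden at any vertex of such a face.
\item For every matroid with at least two bases and every $T\ge\max\{2,D^3\}$, the minimax regret $R^*$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
R^*&\ \ge\ \tfrac1{12}\min\big\{\gamma^{1/14}\sqrt T,\ T^{2/3}/D\big\},\\
R^*&\ =\ \cO\big(\min\big\{D^{3/2}\sqrt{\gamma T}\log T,\ D^{10/3}(n\log T)^{1/3}T^{2/3}\big\}\big).
\end{aligned}
\end{equation}
This classifies all classes of matroids (Theorem~\ref{th:class}). An exponent below $2/3$ is attainable with a polynomial prefactor if and only if $\gamma$ is polynomial, and the exponent $1/2$ is then attained.
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation. Section~\ref{sec:approach} builds the unimodal graph and an algorithm for it, and Section~\ref{sec:analysis} derives the classification. Section~\ref{sec:bench} applies it to standard matroids. The longer proofs are in the appendices.

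\section{Related Work}\label{sec:related}

\paragraph{Unimodal Bandits}
Yu and Mannor \cite{yu} and Combes and Prouti\`ere \cite{combes} study rewards that are unimodal on a given graph, and \cite{dg} brings this framework to matroids. Benad\`e, Das and Lavastida \cite{benade} combine local search with successive elimination to bound the approximate regret. Our first algorithm follows their pattern, with additive thresholds. In these works the graph is an assumption or a design choice. Here it is derived from the constraint, and the main result is a converse.

\paragraph{Linear Matroid Bandits}
With semi-bandit feedback, the optimal asymptotic regret is known \cite{kveton,talebi}. Nguyen and Dam \cite{nguyen} attain it with finitely many membership queries in expectation. They use the standard reduction of a matroid to a partition matroid, which is a special case of our star chains. For linear rewards every matroid is easy, so no classification arises.

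\paragraph{Nonlinear Rewards}
The closest work is that of Oki and Sakaue \cite{oki}. They obtain regret $\cO(Dn^{1/3}T^{2/3})$ for M$^\natural$-concave functions, the lattice version of gross substitutes, under a cardinality constraint. Their analysis does not cover a further matroid constraint, which does not preserve M$^\natural$-concavity. Tajdini, Jain and Jamieson \cite{tajdini} find a trade-off between $T^{2/3}$ and an exponentially large multiple of $\sqrt T$ for submodular rewards under a cardinality constraint, measured against the greedy solution. The last step of our lower bound is the usual argument for costly informative actions in partial monitoring \cite{bartok}. Table~\ref{tab:rates} places our bounds next to that of \cite{oki}.

\begin{table}[t]
\centering
\caption{Regret for gross substitutes rewards, up to factors $\poly(n,\log T)$. Here $\cB$ is the set of bases, and $\Theta(1)$ denotes an exponent between two positive absolute constants.}
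\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Constraint & Regret & Source\\
\midrule
Cardinality & at most $T^{2/3}$ & \cite{oki}\\
Every matroid & $\min\{\gamma^{\Theta(1)}\sqrt T,\ T^{2/3}\}$ & Equation~\eqref{eq:main}\\
Every paving matroid & $\sqrt T$ & Section~\ref{sec:bench}\\
Every graphic matroid & $\min\{|\cB|^{\Theta(1)}\sqrt T,\ T^{2/3}\}$ & Section~\ref{sec:bench}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Combinatorial Tools}
With exact values of all sets, our optimization problem is an instance of valuated matroid intersection, solved by Murota \cite{murota}. Lemma~\ref{lem:cycle} is his cycle-canceling argument. Appendix~\ref{app:explore} emulates the Bellman--Ford algorithm without seeing the arcs, an idea used for other oracles in \cite{berczi}. Uniquely restricted matchings were introduced in \cite{golumbic}. We count them with a random procedure that outputs each one with substantial probability, as Karger \cite{karger} did for minimum cuts. Our use of residual degrees is inspired by Kleitman and Winston \cite{kleitman}.

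\section{Background}\label{sec:background}

We write $I-X+Y$ for $(I\setminus X)\cup Y$ and omit braces around single elements.

\paragraph{Matroids}
Let $\cM=(E,\cI)$ be a matroid of rank $D$ on $n$ elements. Its set of bases is $\cB$, and we assume $|\cB|\ge2$. For $I\in\cI$, the \emph{exchange graph} $G_I$ joins $x\in I$ to $y\notin I$ whenever $I-x+y\in\cI$. If $I$ is a basis, $y$ and its neighbors form the fundamental circuit of $y$. We write $G_I[X,Y]$ for the subgraph induced by $X\cup Y$.

\begin{lemma}[{\cite[Ch.~39]{schrijver}}]\label{lem:matroid}
Let $I\in\cI$, $X\subseteq I$ and $Y\subseteq E\setminus I$, with $|X|=|Y|$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $I-X+Y\in\cI$, then $G_I[X,Y]$ has a perfect matching.
\item If $G_I[X,Y]$ has exactly one perfect matching, then $I-X+Y\in\cI$.
\end{enumerate}
\end{lemma}

A matching as in (b) is called \emph{uniquely restricted}. Equivalently \cite{golumbic}, its edges can be listed as $x_1y_1,\dots,x_ky_k$ so that
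\begin{equation}\label{eq:triangular}
x_i \text{ is not adjacent to } y_j \text{ whenever } i<j.
\end{equation}

\paragraph{Gross Substitutes}
We use the exchange form of the definition \cite{fujishige}. A function $g:2^E\to\mathbb R$ is \emph{gross substitutes} if, for all $S,S'\subseteq E$ and $x\in S\setminus S'$,
\[
g(S)+g(S')\le\max\Big\{g(S-x)+g(S'+x),\ \max_{y\in S'\setminus S}\big[g(S-x+y)+g(S'+x-y)\big]\Big\}.
\]
The class contains matroid rank functions \cite[Lemma~2]{balcan}. It is closed under positive scaling and under adding affine functions.

A function on the $k$-subsets of a set is a \emph{valuated matroid} if it satisfies this inequality without the first term of the maximum. If $g$ is gross substitutes, its restriction to $k$-subsets is a valuated matroid. So is $S\mapsto g(S-z)$ on the $(k+1)$-subsets of $E+z$, where $z$ is a new element \cite[Th.~4.2]{ms}.

\begin{lemma}[upper-bound and unique-max lemmas \cite{murota}]\label{lem:valuated}
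Let $\omega$ be a valuated matroid on $k$-subsets, and let $I$ and $I-X+Y$ be $k$-subsets with $X\subseteq I$ and $Y\cap I=\emptyset$. Give each pair $(x,y)\in X\times Y$ the weight $\omega(I-x+y)-\omega(I)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\omega(I-X+Y)-\omega(I)$ is at most the maximum weight of a perfect matching between $X$ and $Y$.
\item Equality holds if only one matching attains this maximum.
\end{enumerate}
\end{lemma}

\paragraph{Bandit Setting}
A \emph{reward} is a nondecreasing gross substitutes function $f$ whose values on $\cI$ lie in $[0,1]$. The learner knows $\cM$ and the horizon $T\ge2$. At time $t$ it plays $P(t)\in\cI$ and observes $f(P(t))$ plus independent standard Gaussian noise. Only this total is observed, since $f$ does not split into rewards of single elements.

Let $f^*=\max_{I\in\cI}f(I)$, which is attained by a basis, and let $\Delta_I=f^*-f(I)$. Let $\Delta$ be the smallest positive gap of a basis, or $1$ if all bases are optimal. The regret is $\mathbb E\sum_{t\le T}\Delta_{P(t)}$. The minimax regret $R^*$ is its infimum over algorithms of its supremum over rewards.

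\section{Unimodal Approach to Learn with Substitutes}\label{sec:approach}

\subsection{Unimodality}

A directed graph on $\cB$ is \emph{unimodal} for $f$ if every suboptimal basis has an out-neighbor of strictly larger value.

\begin{definition}[Neighborhood, degree]
The neighborhood $\cN_B$ of a basis $B$ consists of the sets $B-X+Y\ne B$ such that $G_B[X,Y]$ has exactly one perfect matching. We set $\gamma=\max_{B\in\cB}|\cN_B|$.
\end{definition}

These sets are bases by Lemma~\ref{lem:matroid}(b). To see that they suffice, fix $I\in\cI$ and a gross substitutes function $g$. Define a digraph $H(I,g)$ on $E$ with two kinds of arcs, where $x\in I$ and $y\notin I$:
\begin{itemize}[nosep]
\item $x\to y$, of weight $0$, for each edge $xy$ of $G_I$;
\item $y\to x$, of weight $g(I-x+y)-g(I)$, for all $x$ and $y$.
\end{itemize}
The \emph{ratio} of a cycle is its weight divided by the number of its vertices in $I$.

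\begin{lemma}\label{lem:cycle}
If $H(I,g)$ has a cycle of ratio $\rho>0$, then there are $X,Y$ such that $G_I[X,Y]$ has exactly one perfect matching and $g(I-X+Y)\ge g(I)+\rho$.
\end{lemma}

\begin{proof}
We may take $\rho$ to be the largest ratio. Subtract $\rho$ from every arc $y\to x$. No cycle is now positive, so there is a potential $p$ such that each arc $u\to v$ has weight at most $p(v)-p(u)$. Call an arc tight if equality holds. A cycle of ratio $\rho$ consists of tight arcs.

Take a shortest cycle of tight arcs, with vertices $X\subseteq I$ and $Y\subseteq E\setminus I$. No other tight arc joins two of its vertices, and $p(X)=p(Y)$. Any perfect matching from $X$ to $Y$ has weight $0=p(Y)-p(X)$. It is thus made of tight arcs, and it is the one on the cycle. Likewise, the cycle contains the unique maximum-weight perfect matching from $Y$ to $X$. Its original weight is $\rho|X|$, and Lemma~\ref{lem:valuated}(b) applies.
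\end{proof}

Necessity rests on the following structure.

\begin{definition}[Star chain]
A \emph{star chain} of a basis $B$ is a sequence $S_1,\dots,S_k$ of disjoint subsets of $E$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item each $S_j$ induces in $G_B$ a star with at least one edge, centered on either side;
\item $G_B$ has no edge between $S_i\cap B$ and $S_j\setminus B$ when $i<j$.
\end{enumerate}
Its \emph{face} $\cF$ consists of the sets $C$ that agree with $B$ outside $\bigcup_jS_j$ and satisfy $|C\cap S_j|=|B\cap S_j|$ for all $j$. We write $\pi$ for the largest value of $|\cF|=\prod_j|S_j|$ over all bases and star chains.
\end{definition}

A member of $\cF$ differs from $B$ by at most one exchange in each star, and these exchanges satisfy \eqref{eq:triangular}. Hence $\cF\subseteq\cN_B\cup\{B\}$. Geometrically, $\cF$ is the vertex set of a product of simplices, and it is a face of the base polytope by part (a) below.

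\begin{lemma}[Hidden optimum, proof in App.~\ref{app:hidden}]\label{lem:hidden}
Let $\cF$ be the face of a star chain, let $\lambda=1/(3D^2)$, and let $0<\delta\le\lambda$. There are a number $v$, a linear reward $f_0$, and rewards $(f_C)_{C\in\cF}$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $f_0=v$ on $\cF$, and $f_0\le v-\lambda$ on $\cI\setminus\cF$;
\item $f_C(C)=v+\delta$, $f_C=v$ on $\cF\setminus\{C\}$, and $f_C\le v$ on $\cI\setminus\cF$;
\item $(f_C(S)-f_0(S))^2\le 3D^3\delta^2\,(v-f_0(S))$ for all $S\in\cI\setminus\cF$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Smallest unimodal graph]\label{th:unimodal}
For every reward $f$ and every suboptimal basis $B$,
\begin{equation}\label{eq:progress}
\max_{B'\in\cN_B}f(B')\ \ge\ f(B)+\Delta_B/D .
\end{equation}
Conversely, a graph that is unimodal for all rewards contains every arc $B\to B'$ with $B'\in\cN_B$.
\end{theorem}

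\begin{proof}
Let $B^*$ be an optimal basis. Lemmas~\ref{lem:matroid}(a) and~\ref{lem:valuated}(a) give perfect matchings of $H(B,f)$ from $B\setminus B^*$ to $B^*\setminus B$ and back, of total weight at least $\Delta_B$. Their union consists of disjoint cycles through at most $D$ elements of $B$. One of them has ratio at least $\Delta_B/D$, and Lemma~\ref{lem:cycle} gives \eqref{eq:progress}.

Now let $B'\in\cN_B$ and order its matching as in \eqref{eq:triangular}. The sets $\{x_j,y_j\}$ form a star chain whose face contains $B$ and $B'$. For the reward $f_{B'}$ of Lemma~\ref{lem:hidden}, the only basis better than $B$ is $B'$.
\end{proof}

\subsection{Large Degree Forces a Large Face}

Theorem~\ref{th:unimodal} does not by itself bound the regret from below. The rewards that witness different arcs live on different faces, so a learner might tell them apart cheaply. We need many neighbors in a \emph{single} face. The obvious argument takes a largest uniquely restricted matching, of size $k$ say. It gives $\pi\ge2^k$ and $\gamma\le n^{2k}$, hence only $\gamma\le\pi^{2\log_2n}$. The next theorem removes the dependence on $n$.

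\begin{theorem}[Counting theorem, proof in App.~\ref{app:count}]\label{th:count}
For every matroid, $\pi\le\gamma+1\le\pi^7$.
\end{theorem}

The proof uses only the graph $G_B$, so it bounds the number of uniquely restricted matchings of any bipartite graph. The exponent cannot be lowered below $2$: the uniform matroid with $n=2D$ has $\pi=D+1$ and $\gamma=D^2$.

\subsection{\algo}

For a basis $B$ played $N_B\ge1$ times so far, let $\hat f_B$ be its empirical mean, and set
\[
r_B=\sqrt{8\log T/N_B},\qquad \underline f_B=\hat f_B-r_B,\qquad \overline f_B=\hat f_B+r_B .
\]
If $N_B=0$, then $r_B=\overline f_B=+\infty$ and $\underline f_B=-\infty$. Algorithm~\ref{alg:climb} keeps a leader $L$ and a threshold $\delta$. It moves when a neighbor is certified to be better by $\delta$, and otherwise halves $\delta$. It plays only bases and does not need to know $\gamma$.

\begin{algorithm}
\caption{\algo{} (stopped after $T$ plays)}\label{alg:climb}
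\begin{algorithmic}[1]
\State $L\gets$ any basis, $\delta\gets1$
\Loop
\State play $L$ as long as $r_L>\delta$
\For{$B\in\cN_L$}
\State play $B$ as long as $\underline f_B<\hat f_L+2\delta$ and $\overline f_B>\hat f_L+4\delta$
\EndFor
\If{some $B\in\cN_L$ has $\underline f_B\ge\hat f_L+2\delta$}
\State $L\gets B$
\Else
\State $\delta\gets\delta/2$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Regret Upper-bounds}

\begin{theorem}[Proof in App.~\ref{app:climb}]\label{th:climb}
Let $\Lambda=\min\{\log T,\log(2D/\Delta)\}$. With probability at least $1-2/T^2$, \algo{} changes its leader $\cO(D\Lambda)$ times. Its regret is
\[
\cO\Big(\min\Big\{D^{3/2}\sqrt{\gamma T}\log T,\ \frac{\gamma D^3\Lambda\log T}{\Delta}\Big\}\Big).
\]
\end{theorem}

\begin{remark}
The proof uses only \eqref{eq:progress}. This inequality holds for any family of $D$-sets and any graph that is unimodal for all the functions $S\mapsto f(S)+t|S\cap B|$ with $t\ge0$. Indeed, let $t$ be the best gain available in the neighborhood of $B$, or $0$ if there is none. Then $B$ is a local, hence global, maximum of the perturbed function, so $\Delta_B\le tD$. For linear rewards on any matroid, single exchanges form such a graph. The number of bases then appears in none of the bounds.
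\end{remark}

When $\gamma$ is large, it pays to explore independent sets that are not bases.

\begin{theorem}[Proof in App.~\ref{app:explore}]\label{th:explore}
On every matroid, a polynomial-time algorithm has regret $\cO(D^{10/3}(n\log T)^{1/3}T^{2/3})$.
\end{theorem}

\subsection{Regret Lower-bound}

\begin{theorem}\label{th:lower}
Let $T\ge D^3$ and $\delta=\frac13\min\{\sqrt{\pi/T},\,1/(DT^{1/3})\}$. For every algorithm, some reward with $\Delta\ge\delta$ causes regret at least
\[
\frac{\delta T}4=\frac1{12}\min\big\{\sqrt{\pi T},\ T^{2/3}/D\big\}.
\]
\end{theorem}

\begin{proof}
Take a face $\cF$ with $\pi\ge2$ members. Since $T\ge D^3$, we have $\delta\le\lambda$, so Lemma~\ref{lem:hidden} applies. All its rewards have $\Delta\ge\delta$. Suppose that the regret $R_0$ under $f_0$ is below $\delta T/4$.

Let $N_C$ be the total number of plays of $C$, and choose $C\in\cF$ with $\mathbb E_0N_C\le T/\pi$. By the divergence decomposition \cite[Lemma~15.1]{lattimore} and Lemma~\ref{lem:hidden},
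\[
\mathrm{KL}(\mathbb P_0,\mathbb P_C)\le\frac{\delta^2}2\Big(\frac T\pi+3D^3R_0\Big)\le\frac12\Big(\frac19+\frac1{36}\Big)=\frac5{72}.
\]
By Pinsker's inequality the total variation distance is below $1/4$. Hence $\mathbb E_CN_C\le T/2+T/4$. Under $f_C$, each play other than $C$ costs at least $\delta$, so the regret is at least $\delta T/4$.
\end{proof}

Theorems~\ref{th:count}, \ref{th:climb}, \ref{th:explore} and~\ref{th:lower} together give \eqref{eq:main}.

\subsection{Classification}

\begin{theorem}\label{th:class}
For any class of matroids, the following are equivalent. The polynomials and $\alpha$ depend only on the class, and the regret bounds are required for all rewards and horizons.
\begin{enumerate}[label=(\roman*),nosep]
\item Each matroid has a graph of out-degree $\poly(n)$ that is unimodal for all rewards.
\item $\pi\le\poly(n)$.
\item Some algorithm has regret at most $\poly(n)\sqrt T\log T$.
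\item Some algorithm has regret at most $\poly(n)(\log T)^2/\Delta$.
\item For some $\alpha<2/3$, some algorithm has regret at most $\poly(n)T^\alpha$.
\end{enumerate}
If they hold, \algo{} achieves (iii) and (iv). In all cases, regret $\poly(n)T^{2/3}(\log T)^{1/3}$ is attainable.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:unimodal}, (i) says that $\gamma\le\poly(n)$. This is equivalent to (ii) by Theorem~\ref{th:count}, and it implies (iii) and (iv) by Theorem~\ref{th:climb}. Clearly (iii) implies (v).

Assume (v), with prefactor $p=p(n)$. Choose $T\ge D^3$, polynomial in $n$, such that $T^{2/3}/(12D)>pT^\alpha$. Theorem~\ref{th:lower} forces $\sqrt{\pi T}\le12pT^\alpha$, which gives (ii).

Assume (iv), with prefactor $p$. Theorem~\ref{th:lower} gives $\delta T/4\le p(\log T)^2/\delta$, that is,
\[
\min\{\pi,\ T^{1/3}/D^2\}\le36p(\log T)^2 .
\]
Choose $T\ge D^3$, polynomial in $n$, such that $T^{1/3}/D^2$ exceeds the right-hand side. Again (ii) follows. The last claim is Theorem~\ref{th:explore}.
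\end{proof}

The equivalence also holds if only bases may be played, as in \texttt{MAUB}: the lower bound still applies, and \algo{} obeys this restriction.

\subsection{Time Complexity}

\begin{corollary}
With probability at least $1-2/T^2$, \algo{} makes $\cO(nD^2\Lambda)$ calls to the membership oracle. Each neighborhood can be listed in time $\poly(n)\gamma$.
\end{corollary}

\begin{proof}
The first basis takes $n$ calls, and the graph $G_L$ takes $D(n-D)$ calls per leader. Subsets of uniquely restricted matchings are uniquely restricted, by \eqref{eq:triangular}. Hence $\cN_L$ can be generated from $G_L$ by adding one edge at a time and testing for alternating cycles.
\end{proof}

\section{Benchmark Matroids}\label{sec:bench}

We now evaluate the parameters on common families.

\paragraph{Uniform and Paving Matroids}
Suppose that all circuits have at least $D+2-c$ elements. In \eqref{eq:triangular}, the fundamental circuit of $y_k$ has at most $D+2-k$ elements. Hence $k\le c$ and $\gamma\le(D(n-D))^c$. The conditions of Theorem~\ref{th:class} thus hold for uniform matroids ($c=1$), for paving matroids ($c=2$), and for every fixed $c$.

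\paragraph{Partition Matroids}
With parts of sizes $n_j$ and capacities $r_j\le n_j$, the graph $G_B$ is a disjoint union of complete bipartite graphs. Hence $\gamma+1=\prod_j(1+r_j(n_j-r_j))$. With unit capacities, $\pi=\gamma+1=|\cB|$. The minimax regret is then $\min\{\sqrt{|\cB|T},T^{2/3}\}$ up to $\poly(n,\log T)$.

\paragraph{Graphic Matroids}
The authors of \cite{dg} regard the factor $|\cB|$ in their analysis as an overestimate. With substitutes, a power of $|\cB|$ in the $\sqrt T$ term of the lower bound is present on every graph.

\begin{theorem}
Every graphic matroid satisfies $\pi\ge|\cB|^{1/5}$.
\end{theorem}

\begin{proof}
Star chains of different blocks of the graph can be concatenated, so we may consider one block that is neither a loop nor a bridge. A cycle is a single star, with $\pi=|\cB|$. Any other block is a subdivision of a loopless multigraph $H$ that has no cut vertex and has degrees $d(v)\ge3$. Let $\ell_e$ be the length of the path that replaces the edge $e$ of $H$. Then
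\[
|\cB|=\sum_{U}\prod_{e\notin U}\ell_e\le\Big(\prod_vd(v)\Big)\max_U\prod_{e\notin U}\ell_e,
\]
where $U$ ranges over the spanning trees of $H$. Given $U$, form a basis by omitting one edge from each path outside $U$. Those paths that have length at least $2$ form a star chain. So the maximum is at most $\pi$.

Order the vertices of $H$ so that each one but the first has an earlier neighbor, and each one but the last has a later neighbor \cite{lempel}. Let $d^-(v)$ and $d^+(v)$ count the edges from $v$ to earlier and to later vertices. Choosing one backward edge at each vertex but the first gives a spanning tree. The sets of backward edges at the vertices with $d^-(v)\ge2$, listed from the last vertex to the first, form a star chain for it. This chain carries over to the subdivision: represent each edge of $H$ by one edge of its path, and add all other path edges to the basis. The same holds for the reverse order. Hence
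\[
\pi^2\ge\prod_v\max\{1,d^-(v)\}\max\{1,d^+(v)\}\ge\prod_v(d(v)-1)\ge\prod_v\sqrt{d(v)} .
\]
Therefore $|\cB|\le\pi^4\cdot\pi$.
\end{proof}

\section{Discussion and Perspectives}

For gross substitutes rewards, the unimodal approach is complete in the following sense: on any class of matroids where some algorithm beats $T^{2/3}$ by a power of $T$ with a polynomial prefactor, local exploration around a leader already reaches $\sqrt T$, up to a logarithm.

The bounds in \eqref{eq:main} match only up to polynomials. We do not know the best exponent in Theorem~\ref{th:count}, which lies between $2$ and $7$, and we have not optimized the powers of $D$. Two changes of model also remain open. If only bases may be played, the threshold for $\sqrt T$ is unchanged, but the algorithm of Theorem~\ref{th:explore} is unavailable. If the learner observes the marginal contribution of each played element, a natural extension of semi-bandit feedback, our lower bound no longer applies.

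\appendix

\section{Hidden Optimum}\label{app:hidden}

The reward $f_C$ is a linear function that selects $\cF$, minus a small penalty for the cycles formed in a graph that depends on $C$.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $S_1,\dots,S_k$ be the star chain, $B$ its basis, and $r_j=|B\cap S_j|$. Note that $k\le D$ and $r_j\in\{1,|S_j|-1\}$.

\emph{The linear reward.}
Let $F_{k+1}=B\setminus\bigcup_jS_j$ and $F_j=S_j\cup F_{j+1}$ for $j\le k$. An element of $F_j\setminus B$ has no neighbor in $S_1\cup\dots\cup S_{j-1}$, so it is spanned by $B\cap F_j$. Hence, for every $S\in\cI$,
\[
d_j(S):=|B\cap F_j|-|S\cap F_j|\ge0\qquad(1\le j\le k+1).
\]
Let $d(S)=\sum_jd_j(S)$. This integer vanishes exactly when $S\in\cF$; note that $d_1(S)=0$ forces $S\subseteq F_1$, since $|S|\le D$. Set
\[
f_0(S)=\lambda\sum_{j=1}^{k+1}|S\cap F_j|,\qquad v=f_0(B)\le\lambda D(D+1)\le2/3 .
\]
Then $f_0=v-\lambda d$ on $\cI$, which proves (a).

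\emph{The hidden graph.}
Fix $C\in\cF$. Build a multigraph with edge set $\bigcup_jS_j$, starting from vertices $u_0,\dots,u_k$:
\begin{itemize}[nosep]
\item the elements of $C\cap S_j$ form a path from $u_{j-1}$ to $u_j$, with new inner vertices;
\item each element of $S_j\setminus C$ is a \emph{spoke} from $u_0$ to $u_{j-1}$ (a loop if $j=1$).
\end{itemize}
Make every other element of $E$ an isolated edge. Let $c(S)$ be $|S|$ minus the rank of $S$ in the graphic matroid of this graph, and define
\[
f_C(S)=f_0(S)+\delta\,(1-c(S)).
\]
This is an affine function plus $\delta$ times a rank function, so it is gross substitutes. Adding an element of some $S_j$ raises $f_0$ by at least $\lambda\ge\delta$ and raises $c$ by at most $1$. Other elements leave $c$ unchanged. So $f_C$ is nondecreasing, and its values on $\cI$ lie in $[\delta,v+\delta]\subseteq[0,1]$.

\emph{Values on the face.}
The sets $C\cap S_j$ together form a path from $u_0$ to $u_k$, so $c(C)=0$. Let $C'\in\cF$ differ from $C$ in $q\ge1$ stars. In each such star $S_j$, it omits exactly one edge of the path and contains exactly one spoke, attached at $u_{j-1}$. The path thus breaks into $q+1$ pieces. Each of the first $q$ pieces receives exactly one spoke, and the last receives none. The first spoke closes a cycle, because the first piece contains $u_0$. Each later spoke attaches a new piece to $u_0$. Hence $c(C')=1$ and $f_C(C')=v$.

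\emph{Values off the face.}
Let $S\in\cI\setminus\cF$. Then $f_C(S)\le v-\lambda+\delta\le v$, which completes (b). Next,
\[
|S\cap S_j|-r_j=d_{j+1}(S)-d_j(S)\le d_{j+1}(S).
\]
Deleting at most $d(S)$ elements from $S\cap\bigcup_jS_j$ therefore leaves a subset of a member of $\cF$. So $0\le c(S)\le1+d(S)$, and $|1-c(S)|\le d(S)$ because $d(S)\ge1$. Also $|1-c(S)|\le D$. Thus
\[
(f_C(S)-f_0(S))^2\le\delta^2D\,d(S)=3D^3\delta^2(v-f_0(S)).\qedhere
\]
\end{proof}

\section{Counting the Neighbors}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{th:count}]
The inclusion $\cF\subseteq\cN_B\cup\{B\}$ gives $\pi\le\gamma+1$. For the other inequality, fix a basis $B$. We give a random procedure, depending only on $G_B$, that outputs a pair of sets. We then show that each pair $(X,Y)$ for which $G_B[X,Y]$ has exactly one perfect matching, including the empty pair, is output with probability at least $\pi^{-7}$. There are $|\cN_B|+1$ such pairs, so this proves the theorem.

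\paragraph{The procedure}
For $x\in B$, let $\Gamma(x)$ be its set of neighbors in $G_B$, and let $\Gamma_W(x)=\Gamma(x)\setminus W$. Let $q$ be the law on the positive integers with $q(t)=1/(t(t+1))$.

Draw independent thresholds $\tau_x\sim q$ for $x\in B$. Start with $W=\emptyset$, an empty output, and an empty list of pending tuples. Repeatedly apply the first of the following rules that applies, breaking ties in a fixed order. Stop when neither applies.
\begin{description}
\item[Close.] Suppose that a pending tuple $(x,y,a,b)$ has $|\Gamma_W(x)|=a$, and that exactly $b$ elements $x'\in B$ satisfy $\Gamma_W(x')=\Gamma_W(x)$. Add to the output one of these $b$ elements or none, uniformly among the $b+1$ options. Independently, do the same with the $a$ elements of $\Gamma_W(x)$. Then add $\Gamma_W(x)$ to $W$ and discard the tuple.
\item[Open.] Suppose that some $x$ has $1\le|\Gamma_W(x)|\le\tau_x$, and that $\Gamma_W(x)$ contains the second entry of no pending tuple. Independently, draw $y$ uniformly from $\Gamma_W(x)$, draw $a$ uniformly from $\{1,\dots,|\Gamma_W(x)|\}$, and draw $b\sim q$. Make $(x,y,a,b)$ pending.
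\end{description}
The procedure terminates, because each closing enlarges $W$ and pending tuples have distinct second entries.

\paragraph{Blocks of a target pair}
Fix $(X,Y)$ and list its matching as in \eqref{eq:triangular}. Let $W_0=\emptyset$ and $W_i=\Gamma(x_1)\cup\dots\cup\Gamma(x_i)$, so that $y_i\in W_i\setminus W_{i-1}$. Within the family of all unions of sets $\Gamma(x)$, extend $(W_i)$ to a maximal chain
\[
\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_m .
\]
Define \emph{block} $j$ by
\[
Y_j=Z_j\setminus Z_{j-1},\qquad X_j=\{x\in B:\ \Gamma(x)\subseteq Z_j,\ \Gamma(x)\not\subseteq Z_{j-1}\}.
\]
These sets are nonempty, and they partition the non-isolated vertices of $G_B$. For $x\in X_j$, maximality of the chain gives $Z_{j-1}\cup\Gamma(x)=Z_j$. Hence
\begin{equation}\label{eq:blocks}
Y_j\subseteq\Gamma(x)\subseteq Y_1\cup\dots\cup Y_j\qquad(x\in X_j).
\end{equation}
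Each of $x_i$ and $y_i$ lies in a block $j$ with $W_{i-1}\subsetneq Z_j\subseteq W_i$. Therefore
\begin{equation}\label{eq:one}
|X\cap X_j|\le1\quad\text{and}\quad|Y\cap Y_j|\le1\qquad\text{for all }j.
\end{equation}
Let $a_j=|Y_j|$, $b_j=|X_j|$ and $s_j=\max\{a_j,b_j\}$. In each block, take the larger side and one vertex of the other side. By \eqref{eq:blocks} this yields a star chain, so
\begin{equation}\label{eq:volume}
\prod_j(s_j+1)\le\pi .
\end{equation}

\paragraph{Correct runs recover the blocks}
Condition on thresholds that satisfy
\begin{equation}\label{eq:thresholds}
\max_{x\in X_j}\tau_x=s_j\qquad\text{for all }j.
\end{equation}
Call an opening by $x\in X_j$ \emph{correct} if $y\in Y_j$, $a=a_j$ and $b=b_j$. Block $j$ is then said to be pending, and it is closed once the tuple is discarded. We claim that, as long as all openings are correct,
\begin{enumerate}[label=(\roman*),nosep]
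\item $W$ is the union of the sets $Y_j$ over the closed blocks;
\item $\Gamma_W(x)=\emptyset$ for every $x$ in a closed block;
\item no block is opened twice.
\end{enumerate}
These hold initially. Assume that they hold before some step. If $x\in X_j$ and block $j$ is not closed, then $Y_j\subseteq\Gamma_W(x)$, and $j$ is the largest index for which $Y_j$ meets $\Gamma_W(x)$. So elements with the same nonempty set $\Gamma_W$ belong to the same block. It follows that the tuple of a pending block $j$ can be closed exactly when $\Gamma_W(x')=Y_j$ for all $x'\in X_j$. Closing it preserves (i) and (ii), and the output is then drawn from $X_j$ and $Y_j$.

An element of a closed block cannot open, by (ii). An element of a pending block cannot open either, since its set $\Gamma_W$ contains the second entry of that block's tuple. This preserves (iii) and proves the claim.

Moreover, a correct run does not stop before all blocks are closed. Let $j$ be the first block that is not closed. Then $\Gamma_W(x)=Y_j$ for all $x\in X_j$. If the block is pending, it can be closed. Otherwise no second entry lies in $Y_j$, and an element $x\in X_j$ with $\tau_x=s_j\ge a_j$ can open.

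\paragraph{Probability of the target}
Consider one block and drop its index. A variable of law $q$ is at most $t$ with probability $t/(t+1)$. Since $b\le s$, the block satisfies \eqref{eq:thresholds} with probability
\[
\Big(\frac s{s+1}\Big)^b-\Big(\frac{s-1}s\Big)^b\ \ge\ \frac b{s(s+1)}\Big(1-\frac1s\Big)^{b-1}\ \ge\ \frac b{e\,s(s+1)},
\]
with the convention $0^0=1$. These events are independent across blocks.

When the block is opened by $x$, we have $Y_j\subseteq\Gamma_W(x)$ and $|\Gamma_W(x)|\le\tau_x\le s$. Given any correct past, the opening is therefore correct with probability at least
\[
\frac as\cdot\frac1s\cdot\frac1{b(b+1)} .
\]
By \eqref{eq:one}, the closing adds exactly $X\cap X_j$ and $Y\cap Y_j$ to the output with probability $1/((a+1)(b+1))$. The product of the three bounds is
\[
\frac{a}{e\,s^3(s+1)(a+1)(b+1)^2}\ \ge\ \frac1{2e\,s^3(s+1)^3}\ \ge\ \frac1{(s+1)^7},
\]
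where we used $(s+1)^4\ge s^3(s+4+6/s)\ge8s^3$.

A correct run opens and closes each block exactly once, and the conditional bounds do not depend on the order in which it does so. The output is thus $(X,Y)$ with probability at least $\prod_j(s_j+1)^{-7}$. By \eqref{eq:volume}, this is at least $\pi^{-7}$.
\end{proof}

\section{Regret of \algo}\label{app:climb}

\begin{proof}[Proof of Theorem~\ref{th:climb}]
Generate the noise as a $T\times T$ array, and let the $j$-th distinct basis played read row $j$. A union bound over rows and prefixes shows that, with probability at least $1-2T^2\cdot T^{-4}$, we have $\underline f_B\le f(B)\le\overline f_B$ for all $B$ at all times. The complement contributes at most $2/T$ to the regret. We work on this event.

\emph{Leader changes.}
A change from $L$ to $B$ satisfies $f(B)\ge\hat f_L+2\delta\ge f(L)+\delta$. When $\delta$ is about to be halved, every $B\in\cN_L$ has
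\[
f(B)\le\overline f_B\le\hat f_L+4\delta\le f(L)+5\delta,
\]
so $\Delta_L\le5D\delta$ by \eqref{eq:progress}. Hence
\begin{equation}\label{eq:leader}
\Delta_L\le10D\delta\qquad\text{at all times,}
\end{equation}
and each value of $\delta$ sees at most $10D$ changes. The threshold is halved only when $\delta\ge r_L\ge T^{-1/2}$, and a change requires $10D\delta\ge\Delta$. So there are $\cO(D\Lambda)$ changes, and the number $K$ of distinct bases played is $\cO(\gamma D\Lambda)$.

\emph{Plays of one basis.}
Suppose that $B$ is about to be played and that $N_B\ge1$. If $B=L$, then $r_B>\delta$, and $\Delta_B\le10Dr_B$ by \eqref{eq:leader}. Otherwise, the interval $[\underline f_B,\overline f_B]$ has length more than $2\delta$, so again $r_B>\delta$. In that case
\[
f(B)\ge\overline f_B-2r_B>\hat f_L+4\delta-2r_B\ge f(L)-2r_B .
\]
In both cases $\Delta_B\le12Dr_B$. The final counts therefore satisfy
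\[
(N_B-1)\Delta_B^2\le1152\,D^2\log T .
\]
Summing over the bases played gives $\sum_BN_B\Delta_B\le K(1+1152D^2\log T/\Delta)$. The Cauchy--Schwarz inequality also gives $\sum_BN_B\Delta_B\le K+34D\sqrt{KT\log T}$, where $K\le\sqrt{KT}$. Substituting the bound on $K$ finishes the proof.
\end{proof}

\section{Exploration through Independent Sets}\label{app:explore}

The weight of an arc $y\to x$ of $H(I,g)$ involves the set $I-x+y$, which may be dependent and thus unplayable. We get around this by evaluating whole paths.

\begin{lemma}\label{lem:augment}
Let $g$ be gross substitutes, $\xi>0$ and $\theta=4D\xi$. Let $I\in\cI$ have size $k<D$, and suppose that every cycle of $H(I,g)$ has weight at most $-\theta$. From at most $nD^3$ estimates of $g$ on independent sets, each with error at most $\xi$, one can find in polynomial time an independent $(k+1)$-set whose value is within $\theta$ of the best such set.
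\end{lemma}

\begin{proof}
Discard the loops of $\cM$. Add to $H(I,g)$ a source $s$, with an arc $s\to y$ of weight $0$ for each $y\notin I$ such that $I+y\in\cI$. Add a sink $z$, with an arc $y\to z$ of weight $g(I+y)-g(I)$ for each $y\notin I$. All vertices are reachable from $s$. Let $p(u)$ be the largest weight of a path from $s$ to $u$.

The \emph{slack} of an arc $u\to u'$ is $p(u')-p(u)$ minus its weight. Slacks are nonnegative, and every cycle has total slack at least $\theta$. A walk from $s$ to $u$ has slack $p(u)$ minus its weight.

For $u\in I+z$, a \emph{$u$-label} is an independent $(k+1)$-set $Q$ with $u\in Q+z$. Its value is $g(Q-u)-g(I)$, where $Q-z=Q$. For a path $P=(s,y_1,x_1,\dots,y_m,x_m)$ with $x_m\in I+z$, let
\[
Q(P)=I-\{x_1,\dots,x_{m-1}\}+\{y_1,\dots,y_m\}.
\]
We apply Lemma~\ref{lem:valuated} to $S\mapsto g(S-z)$ at the set $I+z$. Its pair weights are those of the arcs into $I+z$.

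\emph{Claim 1. A $u$-label $Q$ has value at most $p(u)$. If its value exceeds $p(u)-\theta$, then $Q=Q(P)$ for a path $P$ to $u$ whose weight is at least that value.}

Let $X=I\setminus Q$ and $Y=Q\setminus I$. Choose $y\in Y$ with $I+y\in\cI$. Lemma~\ref{lem:matroid}(a), applied to $I+y$ and $Q$, matches $X$ to $Y-y$ by pairs that are also edges of $G_I$. Adding $s\to y$ gives a perfect matching of weight $0$ from $X+s$ to $Y$. Lemma~\ref{lem:valuated}(a) gives a perfect matching from $Y$ to $X+u$ whose weight is at least the value of $Q$. The union of the two matchings is a path from $s$ to $u$ together with disjoint cycles. Each cycle has weight at most $-\theta$, and the claim follows.

\emph{Claim 2. A walk $P$ from $s$ to $u\in I+z$ with slack below $\theta/2$ is a path, and $Q(P)$ is a $u$-label whose value is the weight of $P$.}

A repeated vertex would give a cycle of slack below $\theta$, so $P$ is a path. Write $x_0=s$. Consider the matchings $\{y_i\to x_i\}$ and $\{x_{i-1}\to y_i\}$. Suppose that one of them has a rival: a different perfect matching with the same tails and heads, and at least the same weight. The rival has slack below $\theta/2$, and one of its arcs points to an earlier vertex of $P$. That arc closes a cycle of slack below $\theta$, which is impossible.

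Lemma~\ref{lem:valuated}(b) now gives the value. For independence, note that $I+y_i\notin\cI$ for $i>1$. Otherwise the arcs $s\to y_i$ and $x_{i-1}\to y_1$ would produce a rival. By Lemma~\ref{lem:matroid}(b), $Q(P)-y_1$ is independent. It lies in the span of $I$ and $y_1$ does not, so $Q(P)\in\cI$.

\emph{The procedure.}
For each $u\in I+z$, store the $u$-label $Q_u$ with the highest estimate seen so far. Run $D$ rounds. In each round, form all independent $(k+1)$-sets of the form $I+y$ or $Q_x-x+y$, with $x\in I$ and $y\in E$, using the labels stored at the start of the round. For each such set $Q$ and each $u\in(Q\cap I)+z$, estimate $g(Q-u)$ and update $Q_u$. Finally return $Q_z$. A round uses at most $nD^2$ estimates.

Let $(s,y_1,x_1,\dots,y_m,x_m=z)$ be a path of weight $p(z)$. It has $m\le D$, and all its arcs have zero slack. We show by induction that, from the end of round $i$ on, $Q_{x_i}$ has value at least $p(x_i)-2i\xi$. A stored label is always within $2\xi$ of the best label examined. So it is enough to show that round $i$ examines an $x_i$-label of value at least $p(x_i)-2(i-1)\xi$.

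For $i=1$, this label is $I+y_1$. Assume the statement for some $i<m$. By Claim 1, the label $Q_{x_i}$ stored at the start of round $i+1$ is $Q(P)$ for a path $P$ of slack at most $2i\xi<\theta/2$. Appending $y_{i+1},x_{i+1}$ to $P$ leaves the slack unchanged. By Claim 2, $Q_{x_i}-x_i+y_{i+1}$ is an $x_{i+1}$-label of value at least $p(x_{i+1})-2i\xi$. It is examined in round $i+1$.

The returned set thus has value at least $p(z)-2D\xi$. By Claim 1, no independent $(k+1)$-set has value above $p(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explore}]
Suppose first that $f$ can be estimated within $\xi$ on independent sets, and let $\theta=4D\xi$. Start from $I_0=\emptyset$. For $k<D$, obtain $I_{k+1}$ by applying Lemma~\ref{lem:augment} to $I_k$ and
\[
g_k(S)=f(S)+2\theta\sum_{j\le k}|S\cap I_j| .
\]
To check its hypothesis, we show by induction that $I_k$ maximizes $h_k(S)=g_k(S)-\theta|S\cap I_k|$ among independent $k$-sets. This is trivial for $k=0$. If it holds for $k$, then $H(I_k,h_k)$ has no positive cycle, by Lemmas~\ref{lem:cycle} and~\ref{lem:matroid}(b). Passing from $h_k$ to $g_k$ lowers each arc into $I_k$ by $\theta$, so Lemma~\ref{lem:augment} applies. Its output $I_{k+1}$ is within $\theta$ of the optimum of $g_k$. It therefore maximizes $g_k(S)+\theta|S\cap I_{k+1}|=h_{k+1}(S)$ among independent $(k+1)$-sets.

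Since $0\le g_{D-1}-f\le\theta D(D-1)$, the basis $I_D$ has gap at most $\theta+\theta D(D-1)\le4D^3\xi$. At most $nD^4$ estimates are used in total.

Now let $\xi=(nD\log T/T)^{1/3}$. If $\xi>1$, the claimed bound exceeds $T$ and is trivial. Otherwise, form each estimate from $\lceil4\log T/\xi^2\rceil$ fresh plays, and then play $I_D$ until the horizon. Each estimate fails with probability at most $2/T^2$, and at most $T$ estimates are completed. The regret is at most
\[
nD^4\lceil4\log T/\xi^2\rceil+4D^3\xi T+2=\cO\big(D^{10/3}(n\log T)^{1/3}T^{2/3}\big).\qedhere
\]
\end{proof}

\end{document}
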